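# A Short Proof of Central Path Convergence in Control Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiser and Deuflhard showed that the central path of a control constrained optimal control problem converges to a KKT point in a Hilbert space norm. Their setting is a continuous path, bounded in the supremum norm, along which an inf-sup condition and a second order condition hold uniformly. We give a short, self-contained proof in the same setting. It tests the linearized optimality system once and never inverts the Jacobian. Their assumption that the control enters linearly is not needed, and semidefiniteness of the modified Hessian is required only on the nullspace of the linearized equality constraints.

**Keywords:** optimal control, interior point methods in function space, central path

**MSC (2020):** 49M15, 90C48, 90C51

**Contents.** 1 Introduction · 2 Convergence of the Central Path in Function Space · 3 Two Examples · Conclusion · References

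## 1 Introduction

Interior point methods in function space relax the complementarity condition $w\eta=0$ between slack and multiplier to $w\eta=\mu$, and follow the resulting *central path* as $\mu\to0$. Convergence of this path has been obtained mainly in two ways.

(a) *Stability arguments* bound the speed of the path, usually by inverting the linearized system. This is the approach of Weiser and Deuflhard [12] (journal version [13]), of Weiser [11] under a strengthened Legendre–Clebsch condition, and of Ulbrich and Ulbrich [9] for PDE constraints.

(b) *Compactness arguments* reach wider classes of problems, including state constraints. For nonconvex problems they yield convergent subsequences, not convergence of the whole path (see Malisani [5], Azmi and De Marchi [1]).

Our subject is the main theorem of [12], Theorem 2.8, whose proof is outlined there and detailed in [10]. That proof bounds the inverses of the partial derivatives of the Fischer–Burmeister function, reduces the Newton system by block elimination, and applies a lemma of Braess and Blömer [3] on penalized saddle point operators. Back substitution then gives a uniform bound on the inverse Jacobian. Finally, the path is differentiated. The saddle point step can be shortened with the framework of Hong, Kraus, Lymbery, and Philo [4], but the other steps remain.

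We bypass this chain by estimating only the tangent. Suppose for the moment that the path is differentiable, and let $\delta$ denote the derivative with respect to $\sqrt\mu$. Put $p=\sqrt{\eta/w}\,\delta w$. Testing the differentiated stationarity condition for the Lagrangian $L$ with the primal direction $\delta x$ gives

$$\langle \partial_x^2L\,\delta x,\delta x\rangle+\|p\|^2=2\int p .$$

The left side is coercive and the right side is linear, with constants independent of $\mu$. Hence $\delta x$ is bounded, and the inf-sup condition then bounds the multipliers. The same computation works for difference quotients, so neither differentiability of the path nor an implicit function theorem is needed.

The ingredients have well-known origins. The nearly active sets, the hypotheses, and the rate $\sqrt\mu$ come from [12]. Convergence without linearity in the control is known under the hypotheses of [11]. Scaling by $\sqrt{\eta/w}$ is classical in linear programming [7]. Testing with the tangent, or with an increment of the path, is familiar from barrier methods for convex problems (cf. Prüfert, Tröltzsch, and Weiser [6], Schiela [8]). Lemma 2.1 adapts a standard norm equivalence for mixed problems [2, Prop. 4.3.4]. Our contribution is to show that these elementary devices suffice for the full nonconvex theorem. No result of the cited works is used in the proof.

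Section 2 contains the theorem and its proof. Section 3 shows that the rate is sharp and that boundedness of the path cannot simply be dropped.

## 2 Convergence of the Central Path in Function Space

For $x=(u,y)$, with control $u$ and state $y$, consider the problem of minimizing $J(x)$ subject to $c(x)=0$ and $g(x)\ge0$, where

$$J(x)=\int_0^1 f(u,y)\,dt,\qquad c(x)=\begin{bmatrix}\mathfrak c(u,y,\dot y)\\ \mathfrak c_r(y(0),y(1))\end{bmatrix},\qquad g(x)=\mathfrak g(u).$$

The functions $f,\mathfrak c,\mathfrak c_r,\mathfrak g$ are twice continuously differentiable, and $\mathfrak g$ has $m$ components. With multipliers $\lambda,\eta$ and slack $w$, the unknown $v=(x,\lambda,\eta,w)$ belongs to

$$V_q=X_q\times\Lambda_q\times L_q^m\times L_q^m,\qquad X_q=L_q^{n_u}\times(W_q^1)^{n_y},\qquad \Lambda_q=L_q^{n_\lambda}\times\mathbb R^{n_r},$$

for $q=2$ or $q=\infty$. Unlabeled norms and inner products refer to $q=2$, and Hilbert spaces are identified with their duals. We regard $w$ and $\eta$ as scalar functions on $T=[0,1]\times\{1,\dots,m\}$, a set of measure $m$. For $S\subset T$, the norm of $L_2(S)$ is written $\|\cdot\|_S$.

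Let $L=J(x)-\langle\lambda,c(x)\rangle-\langle\eta,g(x)\rangle$ and

$$\Phi(v)=\big(\partial_xL,\ c(x),\ w-g(x)\big)\in X_2\times\Lambda_2\times L_2^m .$$

A *central path* is a continuous map $v:(0,\mu_0]\to V_\infty$ such that $v(\mu)$ satisfies

$$\Phi(v)=0,\qquad w\eta=\mu,\qquad w,\eta\ge0\quad\text{a.e.}\tag{2.1}$$

For $\mu=0$, these are the KKT conditions. In [12], the last two conditions are written equivalently as $\psi:=w+\eta-\sqrt{w^2+\eta^2+2\mu}=0$.

Abbreviate $L''=\partial_x^2L$. Pointwise differentiation of $\Phi$ gives

$$\Phi'(v)\delta v=\big(L''\delta x-c'^\star\delta\lambda-g'^\star\delta\eta,\ \ c'\delta x,\ \ \delta w-g'\delta x\big).$$

For $v,\tilde v$ in a fixed closed ball of $V_\infty$, we have

$$\|L''\|,\ \|c'\|,\ \|g'\|\le M,\qquad \|\Phi(\tilde v)-\Phi(v)-\Phi'(v)(\tilde v-v)\|\le\omega\big(\|\tilde v-v\|_{V_\infty}\big)\,\|\tilde v-v\|,\tag{2.2}$$

where $\omega$ is bounded and $\omega(r)\to0$ as $r\to0$. This is Taylor's formula, applied at each $t$ and to the boundary terms. Indeed, the second derivatives of the data are bounded and uniformly continuous on bounded sets, and $y\mapsto(y(0),y(1))$ is bounded on $W_2^1$.

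At a point of the path, define the weight

$$d=\sqrt{\eta/w}=\eta/\sqrt\mu=\sqrt\mu/w .$$

For each fixed $\mu$, both $d$ and $1/d$ are essentially bounded. Given $\rho>0$, the *nearly active set* is $A=\{w\le\rho\eta\}\subset T$, and $I=T\setminus A$. Thus

$$d^2\ge1/\rho\ \text{ on }A,\qquad d^2<1/\rho\ \text{ on }I.\tag{2.3}$$

The linearized nearly active constraints $C$ and the modified Hessian $H$ are given by

$$C\xi=\big(c'\xi,\ (g'\xi)|_A\big),\qquad \langle H\xi,\xi\rangle=\langle L''\xi,\xi\rangle+\|d\,g'\xi\|_I^2 .$$

This $H$ is the operator (2.12) of [12]: on the path, the square root in $\psi$ equals $w+\eta$, so that $\partial_w\psi/\partial_\eta\psi=d^2$. We shall assume, with constants $\alpha,\beta>0$, the inf-sup condition

$$\|C^\star\pi\|\ge\beta\|\pi\|\qquad\text{for all }\pi\in\Lambda_2\times L_2(A)\tag{2.4}$$

and the second order condition

$$\langle H\xi,\xi\rangle\ge\alpha\|\xi\|^2\ \text{ on }\ker C,\qquad \langle H\xi,\xi\rangle\ge0\ \text{ on }\ker c'.\tag{2.5}$$

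By (2.4), the range of $C^\star$ is closed and hence equals $(\ker C)^\perp$. The component $\xi_1=C^\star\pi$ of any $\xi\in X_2$ in this space satisfies $\|\xi_1\|^2=\langle\pi,C\xi\rangle\le\|\xi_1\|\|C\xi\|/\beta$. The same reasoning applies to $c'$, so

$$\operatorname{dist}(\xi,\ker C)\le\|C\xi\|/\beta,\qquad \operatorname{dist}(\xi,\ker c')\le\|c'\xi\|/\beta.\tag{2.6}$$

Below, $\lesssim$ means inequality up to a factor depending only on $\alpha,\beta,\rho,m$, and $M$.

**Lemma 2.1.** *At a point of the path where (2.4) and (2.5) hold, every $\xi\in\ker c'$ satisfies*

$$\|\xi\|^2+\|d\,g'\xi\|^2\ \lesssim\ Q(\xi):=\langle L''\xi,\xi\rangle+\|d\,g'\xi\|^2 .$$

*Proof.* By (2.3), we have $\|H\|\le M+M^2/\rho$ and

$$Q(\xi)\ge\langle H\xi,\xi\rangle+\rho^{-1}\|C\xi\|^2,$$

where both terms on the right are nonnegative. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker C$ and $\xi_1\perp\ker C$. Then $\|\xi_1\|^2\lesssim Q(\xi)$ by (2.6). Since $\xi$ and $\xi_1$ lie in $\ker c'$, where $H$ is semidefinite,

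$$\alpha\|\xi_0\|^2\le\langle H\xi_0,\xi_0\rangle\le2\langle H\xi,\xi\rangle+2\langle H\xi_1,\xi_1\rangle\lesssim Q(\xi).$$

Hence $\|\xi\|^2\lesssim Q(\xi)$, and also $\|d\,g'\xi\|^2\le Q(\xi)+M\|\xi\|^2\lesssim Q(\xi)$. ∎

**Theorem 2.2.** *Let $v:(0,\mu_0]\to V_\infty$ be a central path that is bounded in $V_\infty$. Suppose that (2.4) and (2.5) hold along it with $\alpha,\beta,\rho$ independent of $\mu$. Then the path extends continuously in $V_2$ to $\mu=0$, the limit $v(0)\in V_\infty$ satisfies the KKT conditions, and for some constant $K$,*

$$\|v(\mu)-v(\nu)\|_{V_2}\le K\,|\sqrt\mu-\sqrt\nu|\qquad\text{for all }\mu,\nu\in[0,\mu_0].\tag{2.7}$$

**Remark 2.3.** This contains Theorem 2.8 of [12]. Its Assumption 1, linearity in the control, has been dropped. Its Assumption 2 is (2.4), up to an equivalent product norm. Its Assumption 3 is (2.5) with semidefiniteness on all of $X_2$. Boundedness is not repeated in that statement, but it belongs to its setting: the path there lies in a bounded set $D\subset V_\infty$ [12, Theorems 2.4 and 2.5]. See also Remark 2.4 and Section 3.

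*Proof of Theorem 2.2.* Fix $s\in(0,\sqrt{\mu_0}]$. All operators, weights, and sets are taken at $v(s^2)$. For $\sigma\ne s$, define the normalized increments

$$\delta s=\frac{\sigma-s}{r},\qquad \delta v=\frac{v(\sigma^2)-v(s^2)}{r},\qquad r=|\sigma-s|+\|v(\sigma^2)-v(s^2)\|,$$

so that $|\delta s|+\|\delta v\|=1$. We write $a\approx b$ if $\|a-b\|=o(1)$ as $\sigma\to s$. Since $s$ is fixed, such relations may be multiplied by $d$.

*Linearization.* Continuity of the path in $V_\infty$ and (2.2) give $\Phi'(v)\delta v\approx0$. Subtracting the equations $w\eta=\mu$ at $\sigma^2$ and $s^2$ gives

$$\eta(\sigma^2)\,\delta w+w\,\delta\eta=(\sigma+s)\,\delta s,\qquad\text{hence}\qquad d\,\delta w+d^{-1}\delta\eta\approx2\,\delta s .$$

Let $\xi$ be the orthogonal projection of $\delta x$ onto $\ker c'$, and put $p=d\,g'\xi$. As $c'\delta x\approx0$, (2.6) yields $\delta x\approx\xi$, and so $\delta w\approx g'\xi$. The remaining relations become

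$$L''\xi\approx c'^\star\delta\lambda+g'^\star\delta\eta,\qquad \delta\eta\approx d\,(2\,\delta s-p).\tag{2.8}$$

*Primal variables.* Test the first relation with $\xi$, using $c'\xi=0$ and $\|\xi\|\le1$, and insert the second. This gives $\langle L''\xi,\xi\rangle\approx\langle2\,\delta s-p,\,p\rangle$, that is,

$$Q(\xi)\approx2\,\delta s\int_Tp\ \le\ 2\sqrt m\,|\delta s|\,\|p\| .$$

By Lemma 2.1 and Young's inequality,

$$\|\xi\|+\|p\|\lesssim|\delta s|+o(1).$$

The same bound follows for $\delta x\approx\xi$ and $\delta w\approx g'\xi$.

*Dual variables.* On $I$ we have $d<\rho^{-1/2}$, so the second relation in (2.8) gives $\|\delta\eta\|_I\lesssim|\delta s|+o(1)$. The first relation and (2.4) then give

$$\beta\,\|(\delta\lambda,\delta\eta|_A)\|\le\|L''\xi-g'^\star(\mathbf 1_I\,\delta\eta)\|+o(1)\lesssim|\delta s|+o(1).$$

*Passage to the limit.* We have shown that $\|\delta v\|\le K|\delta s|+o(1)$, with $K$ independent of $s$. Since $|\delta s|+\|\delta v\|=1$, the quantity $|\delta s|$ stays away from zero as $\sigma\to s$. Therefore

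$$\limsup_{\sigma\to s}\frac{\|v(\sigma^2)-v(s^2)\|}{|\sigma-s|}\le K\qquad\text{for every }s .$$

By the mean value inequality for Dini derivatives, the continuous curve $s\mapsto v(s^2)$ is $K$-Lipschitz in $V_2$. It thus has a limit $v(0)\in V_2$, and (2.7) holds.

Along some sequence $\mu\to0$, the functions $u,y,\dot y,\lambda,\eta,w$ converge almost everywhere. Hence $v(0)$ lies in any closed ball of $V_\infty$ containing the path, and it satisfies $w,\eta\ge0$ and $w\eta=0$. By (2.2), $\Phi$ is Lipschitz on such a ball with respect to the $V_2$ norm, so $\Phi(v(0))=0$. ∎

**Remark 2.4.** The proof of (2.7) uses boundedness of the path only through uniform bounds on $\|L''\|$ and $\|g'\|$. The argument of [12] needs uniform operator bounds as well, in order to apply [3]. If one assumes just these two bounds, then (2.7) still holds, with $v(0)\in V_2$.

If, moreover, the data are affine in $(u,\dot y)$, this limit is still a KKT point, because $\Phi$ is then continuous on $V_2$. Indeed, $V_2$ convergence implies uniform convergence of $y$. The only products of two $L_2$ factors in $\Phi$ converge in $L_1$, and they are paired with state variations, which are bounded.

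## 3 Two Examples

**Sharpness of the rate.** Take $f=u^2/2$ and $\mathfrak g=u$, with no state. The central path is $u=w=\eta=\sqrt\mu$. For $\rho=1$, we have $A=T$, and both $C$ and $H$ are the identity. So Theorem 2.2 applies, and the exponent in (2.7) cannot be improved.

**The role of boundedness.** Put $\phi(y)=y_2(1-y_1y_2)$ and consider

$$\min\int_0^1\big(u+\phi(y)^2\big)\,dt\quad\text{subject to}\quad \dot y_1=u-y_1,\quad \dot y_2=0,\quad y_1(0)=y_1(1),\quad u\ge0 .$$

The data are polynomial and the control enters linearly. The functions

$$u=w=y_1=\mu,\qquad y_2=1/\mu,\qquad \lambda=0,\qquad\eta=1,$$

which are constant in $t$, form a central path on $(0,1]$ along which $\phi=0$.

For $\rho=1$, we have $A=T$. The operator $C$ is independent of $\mu$. It is surjective, because the periodic problem for $\dot y_1+y_1$ is uniquely solvable. Hence (2.4) holds uniformly.

Furthermore, $\langle H\xi,\xi\rangle=2\int_0^1(\phi'(y)\xi_y)^2\,dt\ge0$ on all of $X_2$. The space $\ker C$ consists of the constant variations of $y_2$. Since $\partial_{y_2}\phi=-1$ on the path, (2.5) holds with $\alpha=2$.

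Thus all three numbered assumptions of [12, Theorem 2.8] hold uniformly, yet $y_2$ diverges. Some bound along the path is therefore indispensable, in that theorem and in ours.

## Conclusion

For control constrained problems, a bounded central path satisfying uniform inf-sup and second order conditions is Lipschitz in $\sqrt\mu$ in the Hilbert space norm and ends at a KKT point. The proof needs one coercivity estimate and one test of the linearized equations. As in Theorem 2.8 of [12], existence of the path is assumed, and state constraints are not covered.

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] D. Boffi, F. Brezzi, and M. Fortin. *Mixed Finite Element Methods and Applications.* Springer, 2013.

[3] D. Braess and C. Blömer. A multigrid method for a parameter dependent problem in solid mechanics. *Numer. Math.*, 57, 1990.

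[4] Q. Hong, J. Kraus, M. Lymbery, and F. Philo. A new practical framework for the stability analysis of perturbed saddle-point problems and applications. arXiv:2103.09357, 2021.

[5] P. Malisani. Interior point methods in optimal control. arXiv:2309.01425, 2023.

[6] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[7] C. Roos, T. Terlaky, and J.-Ph. Vial. *Interior Point Methods for Linear Optimization.* Revised edition, Springer, 2005.

[8] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[9] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[10] M. Weiser. *Function Space Complementarity Methods for Optimal Control Problems.* PhD thesis, Free University Berlin, 2001.

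[11] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44(5):1766–1786, 2005.

[12] M. Weiser and P. Deuflhard. The central path towards the numerical solution of optimal control problems. ZIB-Report 01-12, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2001.

[13] M. Weiser and P. Deuflhard. Inexact central path following algorithms for optimal control problems. *SIAM J. Control Optim.*, 46(3):792–815, 2007.
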